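\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\str}{str}
\DeclareMathOperator{\sdet}{sdet}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\HH}{\mathbb H}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{An Inverse Theorem and the Effect of Degeneracy for the Correlated Jacobi and Cauchy-Lorentz Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the real and complex correlated Jacobi and Cauchy-Lorentz ensembles with arbitrary covariance matrices. We work on any local scale on which the saddle point approximation to the level density converges to an atomless measure of infinite mass. We prove that the eigenvalues then converge to a point process, and that this process and the limiting density determine each other. On these scales we decide when an $l$-fold degeneracy of the covariance matrix leaves the local statistics unchanged up to an affine map. For each $l\ge2$ this happens in exactly four cases: the sine, the Airy and the critical Pearcey statistics, and the Bessel statistics of square matrices.
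\end{abstract}

\section{Introduction}

The comparison of two sample covariance matrices is a basic task of multivariate statistics. For Gaussian data it leads to the Jacobi ensemble~\cite{Muirhead,Johnstone}. If the two population covariances agree, the ensemble is solvable by orthogonal polynomials. If they differ, the spectrum depends on the eigenvalues $\Lambda$ of their quotient. For real matrices the joint density then contains a group integral with no known closed form.

Wirtz, Waltner, Kieburg and Kumar~\cite{WWKK} mapped this correlated Jacobi ensemble to a Cauchy-Lorentz ensemble and derived a supersymmetric integral for it. A saddle point approximation gave them the level density. They noticed that its shape does not change when every eigenvalue of $\Lambda$ is repeated $l$ times and all dimensions are multiplied by $l$. They expected the same of the local statistics. This matters because a double degeneracy removes the square roots that obstruct calculations with real matrices. The idea is due to Wirtz, Kieburg and Guhr~\cite{WKG}, who supported it for the Wishart ensemble by saddle point calculations in the bulk and at soft edges.

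Much is known rigorously about particular local regimes of related models. For complex Wishart matrices we mention spikes, cusps and hard edges~\cite{BBP,HHN}. For real Wishart matrices, regular soft edges and finitely many spikes are understood~\cite{LS,KY,BV}. For real Gaussian matrices with a source, the bulk and the cusps were treated under regularity assumptions~\cite{LSY,CEKS}, and local laws now hold for general sources~\cite{CEH}. In the complex case Assiotis and Li~\cite{AL} obtained an infinite-dimensional family of local limits from a determinantal kernel. These results all lead from a model to its statistics. To decide when a degeneracy matters, one must also know when two limits are \emph{different}. We are not aware of such an inverse theorem for correlated ensembles. The closest analogue we know concerns Christoffel-Darboux kernels~\cite{ELW}.

We allow arbitrary covariance matrices, dimensions, positions in the spectrum and scales. Our one assumption is that the rescaled saddle point density converges to a measure $\nu$ that is infinite and has no atoms. We first show that the eigenvalues converge to a point process $\PP_\beta(\nu)$ (Theorem~\ref{thm:direct}). We then prove the inverse theorem (Theorem~\ref{thm:inverse}),
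\[
 \PP_\beta(\nu_1)=\PP_\beta(\nu_2)\quad\Longrightarrow\quad\nu_1=\nu_2 .
\]
This settles the expectation of~\cite{WWKK} under the stated assumption (Theorem~\ref{thm:deg}). For any single $l\ge2$, the statistics survive the degeneracy if and only if the density of $\nu$ is, up to an affine map,
\begin{equation}\label{four}
 1,\qquad z_+^{1/2},\qquad |z|^{1/3}\qquad\text{or}\qquad z_+^{-1/2}.
\end{equation}

We start from the supermatrix model of~\cite{WWKK}, in the rigorous form provided by superbosonization~\cite{LSZ}. The hyperbolic diagonalization is Fyodorov's~\cite{Fyodorov}. The treatment of the saddle point manifold follows the pattern of~\cite{VWZ,HW}. Trading a complex energy for a Cauchy distribution goes back to Lloyd~\cite{Lloyd}. To these we add contours whose estimates are uniform in $\Lambda$, and a way to read off the Lagrangian from one averaged ratio of characteristic polynomials.

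In section~\ref{sec:model} we define the ensembles. The local limits of the level density are found in section~\ref{sec:density}. In section~\ref{sec:susy} we derive and estimate the supersymmetric integral, and in section~\ref{sec:direct} we take its limit. The inverse theorem is proved in section~\ref{sec:inverse} and applied to degenerate covariance matrices in section~\ref{sec:deg}. We conclude in section~\ref{sec:concl}. The contours and the saddle point manifold are treated in appendices~\ref{app:contours} and~\ref{app:flat}.

\section{Correlated Jacobi Ensemble}\label{sec:model}

Matrices are real for $\beta=1$ and complex for $\beta=2$, and $\gamma=2/\beta$. A standard Gaussian $\xi$ has $\langle|\xi|^2\rangle=1$. Let $F$ and $B_0$ be independent standard Gaussian matrices of sizes $p\times n_1$ and $p\times n_2$, with $n_1,n_2\ge p$. Put
\[
 B=\Lambda^{1/2}B_0,\qquad \Lambda=\diag(\Lambda_1,\dots,\Lambda_p)>0,\qquad \mu=n_1+n_2-p .
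\]
The roots $b_1,\dots,b_p$ of $\det(BB^\dagger-bFF^\dagger)$ form the spectrum of the correlated Cauchy-Lorentz ensemble. The Jacobi eigenvalues are $(1-b_j)/(1+b_j)$.

We write the Lagrangian as
\begin{equation}\label{lagr}
 \LL_b(q)=\mu\ln(q+b)+\sum_{j=1}^p\ln(q-\Lambda_j)-n_1\ln q .
\end{equation}
The saddle point equation $\LL_b'(q)=0$ reads
\begin{equation}\label{saddle}
 b=\frac{qA(q)}{\mu-A(q)},\qquad A(q)=n_2+\sum_{j=1}^p\frac{\Lambda_j}{q-\Lambda_j}.
\end{equation}
We consider a sequence of ensembles labelled by $N$, and mostly suppress this label. The saddle point density is the measure
\begin{equation}\label{density}
 \nu_N(db)=\frac{\mu}{\pi}\,\frac{\im q}{|q+b|^2}\,db,\qquad b>0 .
\end{equation}
Here $q$ solves~\eqref{saddle} in the upper half-plane $\HH$, and the density is zero if there is no such solution. With $q_0=b/\bar q$ this is $p$ times the asymptotic density of~\cite[section~6]{WWKK}. The \emph{$l$-fold degenerate ensemble} has the parameters $(lp,ln_1,ln_2,\Lambda\otimes1_l)$. Its saddle point density is $l\nu_N$.

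A local scale is a sequence of real M\"obius maps $z=\psi_N(b)$. This covers affine rescalings of both ensembles, and the variable $1/b$ in the Levy tail. Our assumption is
\begin{equation}\tag{H}\label{H}
 (\psi_N)_*\nu_N\to\nu\ \text{ vaguely on $\RR$, where $\nu$ is locally finite and atomless, and }\nu(\RR)=\infty .
\end{equation}
Such a limit $\nu$ is called \emph{admissible}. The assumption leaves out finite clusters of outliers, and levels that do not move on the chosen scale. Exchanging $F$ and $B$ replaces $b,q,\Lambda$ by their inverses and preserves~\eqref{density}. So we may take $\psi_N$ increasing. Point processes converge in law with respect to the vague topology.

A Nevanlinna function is a holomorphic $h$ on $\HH$ with $\im h\ge0$. If $d$ is the hyperbolic distance, the Schwarz-Pick lemma gives
\begin{equation}\label{pick}
 |h(Y)|\le e^{d(Y,Y')}|h(Y')| .
\end{equation}
We write $D(Y)=(1+|Y|^2)/(2|\im Y|)$, which equals $\cosh d(Y,i)$ on $\HH$.

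\section{Asymptotics of the Level Density}\label{sec:density}

\subsection{The Saddle Point}

The right side of~\eqref{saddle} is a real rational function. Hence the number of solutions in $\HH$ is the same for all $b\in\HH$. For generic $b<0$ all solutions are real and simple. One lies between any two neighbours among $-b,\Lambda_1,\dots,\Lambda_p$ and has $\LL_b''<0$. The remaining one is negative and has $\LL_b''>0$. Since $dq/db$ has the sign of $\LL_b''$, exactly one solution $q(b)$ lies in $\HH$ when $b\in\HH$. For real $b$, a solution in $\HH$ is the boundary value of $q(b)$.

The function $-\mu/(q(b)+b)=-A(q(b))/b$ is an algebraic Nevanlinna function. It is regular for $b<0$ and has no pole at $b>0$. On the negative axis $A\to n_2-p$ as $b\to0$, and $A\to n_2$ as $b\to-\infty$. Therefore
\begin{equation}\label{cauchy}
 \frac{\mu}{q(b)+b}=\frac{n_2-p}{b}+\int\frac{\nu_N(dx)}{b-x},
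\end{equation}
and $\nu_N$ has mass $p$. In particular~\eqref{H} forces $p\to\infty$ and $\mu\to\infty$. The left side of~\eqref{cauchy} is the derivative of $\LL_b(q(b))$, whose exponential is real for $b<0$. Thus
\begin{equation}\label{phase}
 \im\LL_E(q(E))\equiv-\pi\,\nu_N((0,E])\pmod\pi,\qquad E>0 .
\end{equation}
So $q(E)\in\HH$ whenever $\nu_N((0,E])$ is not an integer.

\subsection{Local Coordinates}

Fix $E>0$ with $q(E)\in\HH$. We introduce
\begin{equation}\label{coord}
 Y=\omega-\frac{\lambda}{q+E},\qquad w=\frac{\mu(b-E)}{\lambda+\omega(b-E)},\qquad\text{so that}\quad
 q+b=(q+E)\frac{1-wY/\mu}{1-w\omega/\mu}.
\end{equation}
The constants $\omega\in\RR$ and $\lambda>0$ are chosen so that $q(E)$ goes to $Y=i$. The points $q=0,\Lambda_j,\infty$ go to $\alpha<y_j<\omega$, and $q=E(Y-\alpha)/(\omega-Y)$. Up to a term independent of $Y$, the Lagrangian is $S(Y)+\mu\ln(1-wY/\mu)$, where
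\[
 S(Y)=\sum_j\ln(Y-y_j)-n_1\ln(Y-\alpha)-n_2\ln(Y-\omega)+{\rm const}.
\]
We fix the real constant by $\re S(i)=0$.

We pad the spectrum with $n_2-p$ points at $b=0$ and $n_1-p$ points at $b=\infty$. In the variable $w$ these lie at $\mu/\alpha$ and $\mu/\omega$. Let $x_1,\dots,x_\mu$ be the padded spectrum in this variable, and put
\[
 \zeta(w)=\prod_{x_j\ne\infty}(x_j-w),\qquad G_N(w)=\sum_j\frac1{x_j-w}.
\]
Let $m_N$ be the corresponding Stieltjes transform of $\nu_N$, padded in the same way. By~\eqref{cauchy} and~\eqref{coord},
\begin{equation}\label{mN}
 m_N(w)=\frac{Y_w}{1-wY_w/\mu},\qquad w=\frac{S'(Y_w)}{1+Y_wS'(Y_w)/\mu},
\end{equation}
where $Y_w\in\HH$ is the saddle point.

Since $S'(\pm i)=0$ and $S'\sim-\mu/Y$ at infinity, partial fractions give
\begin{equation}\label{factor}
 S'(Y)=\frac{(1+Y^2)\,h(Y)}{(Y-\alpha)(Y-\omega)},\qquad h(Y)=\sum_j\frac{h_j}{y_j-Y},\qquad h_j=\frac{(y_j-\alpha)(\omega-y_j)}{1+y_j^2},
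\end{equation}
with $\sum_jh_j=\mu$. The size of $S$ is measured by
\begin{equation}\label{g}
 g=|S''(i)|=\frac{2|h(i)|}{|i-\alpha||i-\omega|}\le\frac{2\mu}{|i-\alpha||i-\omega|}.
\end{equation}
Indeed,~\eqref{pick} and the inverse function theorem give, with absolute constants,
\begin{equation}\label{Sbound}
 |S'(Y)|\le CgD(Y)^5,\qquad m_N(w)=i+O(|w|/g)\quad\text{for }|w|\le cg .
\end{equation}

\subsection{Local Limits}

We take $E=\psi_N^{-1}(z_0)$ for a base point $z_0$, and write $w=\varphi_N(z)$.

\begin{lemma}\label{lem:limits}
Assume~\eqref{H}. Along a subsequence there is a base point $z_0$ for which $\liminf g>0$ and $\varphi_N(z)\to\pi\rho\,(z-z_0)$. Here $\rho\in(0,\infty)$ is the density of $\nu$ at $z_0$. Two sequences with the same $\nu$ can be given the same $z_0$. One of three cases occurs.
\begin{itemize}
\item \emph{Flat:} $g\to\infty$, $m_N\to i$, and $\nu$ is a multiple of Lebesgue measure.
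\item \emph{Soft:} $g$ is bounded and $|\alpha|,|\omega|\to\infty$. Then $e^S$ converges locally uniformly on $\CC$, and $S'\to W=\pm(1+Y^2)h$ with a Nevanlinna function $h$. The poles of $W$ are simple, with positive integer residues. The padding points tend to infinity.
\item \emph{Hard:} $g$ is bounded and exactly one of $\alpha,\omega$ has a finite limit $e_0$. Then $e^S$ converges locally uniformly on $\CC\setminus\{e_0\}$, and $S'\to W$ with
\begin{equation}\label{hard}
 W(e_0+Y)=z_*-\frac aY-\frac{\pi_0}{Y^2}-\sum_{j\ge1}\frac{\pi_j}{Y(Y+\pi_j)} .
\end{equation}
Here $z_*$ is real, $a\ge0$ is an integer, and $\pi_0,\pi_1,\dots$ are summable and of one sign.
\end{itemize}
In the last two cases $m_N\to m$ on $\HH$, and $m(w)$ is the only solution of $W(Y)=w$ in $\HH$.
\end{lemma}

\begin{proof}
Along a subsequence, $\nu_N((0,\psi_N^{-1}(z)])$ converges modulo $1$ to a continuous function of $z$ whose increments are given by $\nu$. This function is nonzero for $\nu$-almost all $z$. We choose such a point as $z_0$.

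Suppose that $g$ is bounded. If both $\alpha$ and $\omega$ were bounded, we would have $|h(i)|\ge c\mu\to\infty$, contrary to~\eqref{g}. The Nevanlinna functions $h/(|i-\alpha||i-\omega|)$ are bounded at $i$. On a compact set avoiding the limits of $\alpha$ and $\omega$, each $y_j$ contributes a weight bounded from below. So the number of such $y_j$ is bounded. Along a subsequence $S'$ and $e^S$ therefore converge as stated. If $g\to0$, the limit of $e^S$ is a real constant. This contradicts~\eqref{phase} and the choice of $z_0$. Hence $\liminf g>0$. In the soft case~\eqref{g} gives $\alpha,\omega=o(\mu)$, so the padding points escape.

In the hard case let $\alpha\to e_0$; the other possibility is its mirror image. We have
\[
 S'(Y)=-\frac{n_1-p}{Y-\alpha}+\sum_j\frac{y_j-\alpha}{(Y-\alpha)(Y-y_j)}+\frac{n_2}{\omega-Y}.
\]
The integrals of $S'$ and $(Y-\alpha)S'$ over a fixed circle around $e_0$ are bounded. They bound $n_1-p$, the number of $y_j$ outside the circle, and the sum of $y_j-\alpha$ inside. This gives~\eqref{hard}. The statements on $m_N$ follow from~\eqref{mN}, \eqref{Sbound} and the theorems of Vitali and Hurwitz.

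It remains to treat $\varphi_N$. If these M\"obius maps degenerate, then along a subsequence $\varphi_N^{-1}$ tends to a constant away from one point. By~\eqref{Sbound} the density in $w$ is bounded above and below near $w=0$. A finite constant would therefore be an atom of $\nu$. An infinite constant would force $\varphi_N\to0$ on compact sets, and so $\nu=0$. Hence $\varphi_N$ tends to a M\"obius map. The $m_N$ are bounded at a fixed point of $\HH$, so the measures in $w$ are locally bounded. As $\nu$ is infinite, the limiting map fixes $\infty$. Its slope follows from~\eqref{Sbound}.
\end{proof}

In the limit we may absorb the affine map into $Y$ and $W$, so that $W(m(z))=z$. We then say that $W$ and $m$ are written \emph{in the variable $z$}. This preserves the residues of $W$ and the form~\eqref{hard}. The measure of $m$ is $\nu$ plus at most two atoms, which come from the padding.

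\begin{lemma}\label{lem:unique}
An admissible $\nu$ determines which case occurs. Outside the flat case it determines $m(z)$ up to a real constant, and hence $W$ up to a translation of $Y$.
\end{lemma}

\begin{proof}
Two limits with the same $\nu$ satisfy $m_2=m_1+R$, with $R$ real and rational. If only the first is flat, then $Y=i\pi\rho+R(W_2(Y))$ identically. This is impossible for real $Y$.

Let neither be flat. The meromorphic function $\Psi(Y)=Y+R(W_1(Y))$ has the left inverse $Y-R(W_2(Y))$. This holds on $m_1(\HH)$, and by continuation wherever both are defined. So $\Psi$ is injective on the plane minus at most one point, and is a M\"obius map.

Suppose that $R$ is not constant. Then $W_1$ is rational, and $\deg R\cdot\deg W_1=\deg(\Psi-{\rm id})\le2$. The value $z_0$ is taken by $W_1$ at two conjugate points. Hence $\deg W_1=2$ and $\deg R=1$. Since $\nu$ is infinite, $W_1$ has a double pole. But $\Psi-{\rm id}$ has two simple poles, one of them at infinity. So the pole of $R$ is finite and equals $W_1(\infty)$. We are thus in the hard case~\eqref{hard}, with a parameter $a_1>0$. From $\Psi(Y)-Y\sim-Y$ we see that $R$ has residue $a_1$. By symmetry $-R$ also has a positive residue, which is absurd.
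\end{proof}

\section{Supersymmetric Representation}\label{sec:susy}

Let $k=k_++k_-$ and $w\in\HH$. Put $w_a=w$ for $a\le k_+$ and $w_a=\bar w$ otherwise. We study the generating function
\begin{equation}\label{Z}
 Z_N=\Big\langle\prod_{a=1}^k\frac{\zeta(w'_a)}{\zeta(w_a)}\Big\rangle,\qquad w'_a\in\CC .
\end{equation}
The sources form the supermatrix $\mathbf w=\diag(w_1,\dots,w_k;w_1',\dots,w_k')\otimes1_\gamma$. We write $\mathbf b$ for the same sources in the variable $b$, and $L=\diag(1_{\gamma k_+},-1_{\gamma k_-})$. We take $p$ large compared with $k$. Constants may depend on $k$ and on a lower bound for $g$. For superanalysis we refer to~\cite{Berezin}.

\subsection{Superbosonization}

Let $X$ be an independent standard Gaussian $\mu\times n_2$ matrix. Given $B$, the matrix $B(X^\dagger X)^{-1}B^\dagger$ is inverse Wishart with $n_1$ degrees of freedom~\cite[Theorem~3.2.11]{Muirhead}. It has the law of $(BB^\dagger)^{1/2}(FF^\dagger)^{-1}(BB^\dagger)^{1/2}$. So the $b_j$, together with $n_2-p$ zeros, may be taken to be the roots of
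\begin{equation}\label{pencil}
 \det(B^\dagger B-bX^\dagger X)\ \propto\ (1-w\omega/\mu)^{-\mu}\zeta(w).
\end{equation}
This is the Cauchy-Lorentz form of the model found in~\cite{WWKK}.

We write the ratios of these determinants as a Gaussian integral over a supermatrix $\Phi$ of size $n_2\times(\gamma k|\gamma k)$. Put $P=\Phi^\dagger\Phi$ and $Q=P\diag(L,1)$. Averaging over $B$ and then over $X$ gives $\int d[\Phi]\,\mathcal F(P)$ with
\[
 \mathcal F(P)=\sdet^{-\mu/\gamma}(1-i\mathbf bQ)\prod_j\sdet^{-1/\gamma}(1+i\Lambda_jQ).
\]
The superbosonization formula~\cite[Eqs.~(1.10), (1.13)]{LSZ}, written with the flat measure, is
\begin{equation}\label{sb}
 \int d[\Phi]\,\mathcal F(\Phi^\dagger\Phi)=c_k\int d[P]\,\sdet^{(n_2+1-\gamma)/\gamma}P\ \mathcal F(P).
\end{equation}
The boson block $x$ of $P$ is positive. The fermion block is unitary, and self-dual for $\beta=1$. The constant does not depend on $n_2$. The formula holds for $n_2\ge\gamma k$ and for entire $\mathcal F$ that give Schwartz functions of $\Phi$.

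In particular~\eqref{sb} holds for polynomials times $e^{-\tr x^2}$. By density it holds whenever $\mathcal F$ is a Schwartz function of $x$ and a polynomial in the other entries. Our $\mathcal F$ is a polynomial in those entries, and
\[
 |\det(1+i\Lambda_jxL)|\ge\max(1,\det\Lambda_jx),\qquad |\det(1-i\mathbf b_BxL)|\ge\det(1+x\im b).
\]
For a fixed ensemble, the integrand on the right of~\eqref{sb} is therefore $O((\|x\|+\|x^{-1}\|)^{C-p/4})$. The same holds for its derivatives of bounded order. These bounds justify the averaging above, and~\eqref{sb} for our $\mathcal F$, by dominated convergence. By homogeneity the fermion block may be scaled by any positive factor.

We substitute $q=iQ^{-1}$ and then pass to $Y$ by~\eqref{coord}. Translations and scalings have Berezinian one, and inversion has Berezinian $\pm\sdet^{1-\gamma}Q$. The boundary terms of these substitutions involve boundedly many derivatives, with rational coefficients~\cite{Rothstein}. They vanish by the decay just noted. The prefactors in~\eqref{coord} and~\eqref{pencil} cancel, and the integrand becomes
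\[
 e^{-\str\widehat S(Y)/\gamma}\sdet^{-\mu/\gamma}(1-\mathbf wY/\mu),\qquad
 \widehat S(Y)=S(Y)+(\gamma-1)\ln\frac{(Y-\alpha)(Y-\omega)}{|i-\alpha||i-\omega|}.
\]

Next we diagonalize the two even blocks, $Y_B=TrT^{-1}$ and $Y_F=U(s\otimes1_\gamma)U^{-1}$, as in~\cite{Fyodorov}. Here $T^\dagger LT=L$ and $U$ is unitary; for $\beta=1$, $T$ is real and $U$ is symplectic. This is an ordinary change of variables. With $\Delta$ the Vandermonde determinant and $\eta$ the Grassmann entries, we obtain
\begin{align}
 Z_N&=c\int dr\,\Delta(r)^\beta\oint ds\,\Delta(s)^{4/\beta}\,I(r,s),\qquad I=\int d[\eta]\,e^{-\str\widehat S(Y)/\gamma}\,\Omega(Y),\label{rep}\\
 \Omega(Y)&=\int dT\,dU\,\sdet^{-\mu/\gamma}\big(1-\mathbf w\diag(T,U)Y\diag(T,U)^{-1}/\mu\big).\nonumber
\end{align}
In $I$ the even blocks of $Y$ are $r$ and $s\otimes1_\gamma$. The modulus of $c$ depends only on $k_\pm$ and $\beta$.

The first $\gamma k_+$ variables $r_a$ run, in order, along the arc $q\in i\RR_+$ from $\alpha$ to $\omega$. The others run along its mirror image. The $s_j$ run over any circle $|q|={\rm const}\ne E$. The function $I$ is holomorphic for $r_a$ in the respective half-planes and $s_j\in\CC\setminus\{\alpha,\omega\}$. Indeed, each factor $\sdet^{-1/\gamma}(Y-y_j)$ is a polynomial in the fermion block.

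\subsection{Estimate of the Integrand}

For $w\in\HH\cup\{0\}$ let $V(w)$ be the value of $\re[S(Y)+\mu\ln(1-wY/\mu)]$ at $Y=Y_w$. By~\eqref{mN}, $dV=-\re(m_N\,dw)$. We define
\[
 u_w(Y)=u_w(\bar Y)=\re[S(Y)+\mu\ln(1-wY/\mu)]-V(w),\qquad Y\in\HH .
\]
Let $\Sigma$ be the sector $2\im w\ge\max(1,|w|)$.

\begin{lemma}\label{lem:bound}
Let $w\in\Sigma$, $|w|\le\mu$ and $v\in\Sigma\cup\{0\}$. Let each $w'_a$ lie within $\epsilon\le2$ of $v$ or $\bar v$. Let $D$ be the largest of the numbers $D(r_a)$, $D(s_j)$. Then
\[
 |I|\le C\big[gD(|w|+|v|)\big]^Ce^{k(V(v)-V(w))}\prod_ae^{-u_w(r_a)/\gamma}\prod_je^{u_v(s_j)+C\epsilon|s_j|}.
\]
\end{lemma}

\begin{proof}
The Grassmann coefficients of $\str\widehat S(Y)$ are divided differences of $\widehat S'$ at the points $r_a,s_j$. By~\eqref{Sbound} and Cauchy's formula they are $O(gD^C)$. It remains to bound $\Omega$.

\emph{Bosons.} Write $\mu/w=v_1-iv_2$ with $v_2>0$, and put $M=-iL(r-v_1)/v_2$. The real part of $M$ is positive. Since $T^{-1}LT=LT^\dagger T$,
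\[
 \frac{\det(1-\mathbf w_BY_B/\mu)}{\det(1-\mathbf w_Br/\mu)}=\frac{\det(M+T^\dagger T)}{\det(M+1)}=\frac{\det(1-C_+JC_-J^\dagger)}{\det(1-JJ^\dagger)} .
\]
Here $\diag(C_+,C_-)=(M-1)(M+1)^{-1}$. The Cayley transform of $T^\dagger T$ is block off-diagonal, and $J$ is its upper block. Let $\tanh\theta_j$ be the singular values of $J$, and let $\kappa=\max\|C_\pm\|$. The Weyl-Horn inequalities bound the modulus of this quotient from below by
\[
 \prod_j\big(1+(1-\kappa^2)\sinh^2\theta_j\big),\qquad\text{where}\quad 1-\kappa^2\ge\frac{c}{\mu D^3}.
\]
Raised to the power $-\mu/\gamma$, this factor integrates any fixed power of $\|T\|$ to $O(D^C)$, uniformly in $\mu$. Moreover $\im[(Y_B-\mu/\mathbf w_B)L]\ge v_2$, so $\|(1-\mathbf w_BY_B/\mu)^{-1}\|\le2$.

\emph{Fermions.} First let $\epsilon=0$. By the Cauchy-Binet formula, $\det(1-\mathbf w_FY_F/\mu)$ is a convex combination of products of factors $1-vs_j/\mu$ and $1-\bar vs_j/\mu$, one for each eigenvalue of $Y_F$. So its modulus is at most
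\[
 M_F=\prod_j\max\big(|1-vs_j/\mu|,|1-\bar vs_j/\mu|\big)^\gamma .
\]
Each maximum is comparable to $1+|vs_j|/\mu$. Hence all minors of the matrix are $O(M_F)$. Adding a matrix $M'/\mu$ thus increases the bound by at most $e^{C\|M'\|/\mu}$. This covers $\epsilon>0$. By Cauchy's estimates it also covers the nilpotent part of the Schur complement, whose coefficients are polynomially bounded in $\|T\|$ and the sources.
\end{proof}

The contours are governed by $g_w=|\LL_b''(q(b))|(\im q(b))^2$, where $b$ corresponds to $w$. This number does not change under real M\"obius maps of $q$, and $g_0=g$. Let $d_w(Y)$ be the hyperbolic distance from $Y$ or $\bar Y$ to $Y_w$.

\begin{lemma}\label{lem:contours}
For $w\in\HH\cup\{0\}$ there are contours with the following properties. The constants $c,C$ are absolute.

(a) $\Gamma_B(w)$ joins $\alpha$ to $\omega$ in $\HH$ and reaches both nontangentially. Near $Y_w$ it is a segment in the direction of steepest ascent, on which $u_w\ge cg_wd_w^2$. On the two remaining arcs $u_w\ge cg_w$. Parametrized by $u_w$, these arcs have hyperbolic speed at most $C/g_w$.

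(b) $\Gamma_F(w)$ is symmetric under conjugation and winds once around $q=0$. Near $Y_w$ and $\bar Y_w$ it is a segment on which $u_w\le-cg_wd_w^2$. The rest lies on two circles $|q|={\rm const}\ne E$. There is a function $\tau\ge1$ on these arcs with $|Y-Y_w|\le C\tau\im Y_w$ and the following property. Suppose that $\epsilon\im Y_w\le cg_w$, that $f$ is holomorphic on $\CC\setminus\{\alpha,\omega\}$, and that $|f|\le e^{Kd_w+u_w+\epsilon|Y-Y_w|}$ off the real axis. Then $|f|\le C_K\tau^Ke^{-cg_w\tau}$ on the arcs.
\end{lemma}

The proof is in appendix~\ref{app:contours}. We may move the $r_a$ in~\eqref{rep} to any $\Gamma_B$ and its mirror image, and the $s_j$ to any $\Gamma_F$. The ordered $r$-integral is an iterated integral of a holomorphic function, so it is homotopy invariant. The ends do not contribute, because $e^{-u_w}$ vanishes there to order at least $p$.

\section{From the Level Density to the Local Statistics}\label{sec:direct}

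Take two sequences that satisfy~\eqref{H} with the same $\nu$, and pass to subsequences as in Lemma~\ref{lem:limits}. By Lemma~\ref{lem:unique} and the common normalization at $z_0$, they are both flat or have the same $W$. In the hard case $W$ also determines $e_0$. We claim that for $k_+=k_-$ and $w=iy$, with suitable $y\ge1$:
\begin{itemize}
\item[(i)] $\langle|\zeta(w')/\zeta(iy)|^k\rangle$ is bounded for large $N$, uniformly in $|w'-iy|\le y/2$;
\item[(ii)] for $w'_a$ near $0$, the two sequences $Z_N$ have subsequential limits that agree up to a constant factor.
\end{itemize}
In the flat case this is proved in appendix~\ref{app:flat}, with $y=1$.

In the other cases the Schwarz-Pick lemma gives
\begin{equation}\label{K}
 \lim_Ng_w=\frac{(\im m(w))^2}{|m'(w)|}\ge\im w\,\im m(w).
\end{equation}
The right side tends to infinity with $w\in\Sigma$, since $\nu$ is infinite. On $\Gamma_B(w)$ we have $d_w\le C+Cu_w/g_w$. So for all sufficiently large $y$, depending on $k$, the factor $e^{-u_w/\gamma}$ beats the power of $D$ in Lemma~\ref{lem:bound}. With the contour $\Gamma_F(w')$, and Lemma~\ref{lem:contours}(b) applied to one $s_j$ at a time, we obtain
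\begin{equation}\label{moment}
 \limsup_N\Big\langle\Big|\frac{\zeta(w')}{\zeta(iy)}\Big|^k\Big\rangle\le Cy^C\exp\Big(-k\re\int_{iy}^{w'}m\Big),
\end{equation}
uniformly for $|w'-iy|\le y/2$. Here we used $D(m(w'))\le Cy$. This proves (i).

For (ii) we use $\Gamma_B(w)$ and $\Gamma_F(0)$, with a small $\epsilon$. The same lemmas give dominated convergence. The source factor tends to $e^{\str\mathbf wY/\gamma}$. The arcs of $\Gamma_B(w)$ tend to ascent lines of $S-wY$. Those of $\Gamma_F(0)$ tend to vertical lines in the soft case, and to circles around $e_0$ in the hard case. The central segments can be chosen equal for both sequences. So, up to a phase, the limiting integral depends only on $W$. This argument applies to any $k_\pm$ and any large $w\in\Sigma$.

We now turn (i) and (ii) into a statement on eigenvalues. By subharmonicity, (i) also holds with a maximum over $|w'-iy|\le y/4$ inside the average. The Borel-Carath\'eodory inequality, applied to $\ln\zeta(w')-\ln\zeta(iy)$, then bounds $\langle e^{ky|G_N(iy)|/8}\rangle$. Since $|G_N(i)|\le y|G_N(iy)|$ and $k$ is arbitrary,
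\begin{equation}\label{expmom}
 \limsup_N\big\langle e^{C|G_N(i)|}\big\rangle<\infty\qquad\text{for every }C .
\end{equation}
Along a subsequence $G_N$ thus converges in law to a random Nevanlinna function $G$. The points $x_j$ converge to its poles. We put $f(w)=\exp(-\int_i^wG)$, the limit of $\zeta(w)/\zeta(i)$.

For all $w'\in\CC$ we have $|\zeta(w')/\zeta(i)|^2\le\exp[(|w'|^2+2|w'|)|G_N(i)|]$. The denominators in~\eqref{Z} are controlled by~\eqref{pick}. So $Z_N$ is locally bounded and holomorphic for $w'_a\in\CC$ and $\re y>0$. By (ii) the two limits are proportional for all $w'_a$. They are equal because $Z_N=1$ at $w'_a=w_a$. By continuation in $y$ they also agree at $y=1$.

These limits include all mixed moments of the variables $f(it)$, $0<t<1$, which are bounded by one. So they determine the law of $f$. The padding points have the same limit in both sequences, by Lemma~\ref{lem:unique}. Hence any two subsequential limits of the eigenvalue processes coincide. Finally,~\eqref{expmom} bounds all moments of the number of eigenvalues in a bounded interval. This is our first main result.

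\begin{theorem}\label{thm:direct}
Let $\beta\in\{1,2\}$ and assume~\eqref{H}. Then $\{\psi_N(b_j)\}$ converges in law to a point process $\PP_\beta(\nu)$ that depends only on $\beta$ and $\nu$. All $k$-point correlation functions converge vaguely.
\end{theorem}

\section{From the Local Statistics to the Level Density}\label{sec:inverse}

Until the last step, $\nu$ is not flat. We write $W$, $m$, $G$ and $f$ in the variable $z$.

\subsection{Distant Eigenvalues}

The point process fixes $G$ only up to a real affine function, which might be random. To exclude this, we apply~\eqref{moment} with $k=2$. Together with Fatou's lemma and subharmonicity, it bounds the real part of $\int_{iy}^{w'}(m-G)$ from above by $C\ln y$ on the disc $|w'-iy|\le y/4$. This holds with probability tending to one. The Borel-Carath\'eodory inequality gives $|G-m|\le C\ln y/y$ on the disc of radius $y/8$. In particular, for any base point,
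\begin{equation}\label{locallaw}
 G(iy)-m(iy)\to0\quad\text{in probability as }y\to\infty .
\end{equation}

Now let $\PP_\beta(\nu_1)=\PP_\beta(\nu_2)$, and couple $G_1$ and $G_2$ so that they have the same eigenvalues. Then $G_2-G_1=c_2z+c_1+R(z)$. Here $c_1,c_2$ are real, and $R$ is the deterministic contribution of the padding points. By~\eqref{locallaw}, $c_1$ and $c_2$ are deterministic, and
\begin{equation}\label{gauge}
 m_2(iy)-m_1(iy)=c_2\,iy+c_1+o(1).
\end{equation}
Put $Z(z',z)=\langle f(z')/f(z)\rangle$. The two generating functions then satisfy
\begin{equation}\label{gauge2}
 Z_2(z',z)=Z_1(z',z)\exp\Big(-\int_z^{z'}(c_2x+c_1+R(x))\,dx\Big).
\end{equation}

\subsection{The Levy Tail}\label{sec:tail}

The hard limits can be told apart directly. Let $n_1-p=a$ be fixed and $p\to\infty$. Order the $\Lambda_j$ decreasingly, and suppose that $\Lambda_j/\tr\Lambda\to\pi_j$. Put $\pi_0=1-\sum_{j\ge1}\pi_j$. In the variables
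\[
 z=\frac{n_2\tr\Lambda}{b},\qquad Y=-\frac{q}{\tr\Lambda},
\]
equation~\eqref{saddle} tends to $z=W(Y)$, with $W$ given by~\eqref{hard} and $e_0=z_*=0$. By~\eqref{cauchy} the padded Stieltjes transform tends to $m(z)=Y$, which vanishes at $i\infty$. Its only possible atom is the padding, of mass $a$ at $z=0$. Its total mass is the limit of $-YW(Y)$ as $Y\downarrow0$. So~\eqref{H} holds exactly when $\pi_0>0$ or infinitely many $\pi_j$ are positive. Up to an affine map, every hard $\nu$ arises in this way.

Let $\xi$ be a standard Gaussian vector, and consider
\[
 \xi^\dagger(X^\dagger X)^{-1/2}B^\dagger B\,(X^\dagger X)^{-1/2}\xi .
\]
Conditioning on the matrices shows that it has the law of $\sum_jb_j|\xi_j|^2$. Conditioning on $X$ and $\xi$ instead factorizes it into $\xi^\dagger(X^\dagger X)^{-1}\xi$ and an independent copy of $\sum_j\Lambda_j|\xi_j|^2$. The first factor is $|\xi|^2/\chi_{a+1}$, where $\chi_{a+1}$ is an independent sum of $a+1$ squared moduli of standard Gaussians~\cite[Theorem~3.2.12]{Muirhead}. In the limit we find
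\begin{equation}\label{tail}
 \sum_{z_j\in\PP_\beta(\nu)}\frac{|\xi_j|^2}{z_j}\ \overset{\rm law}{=}\ \frac{\pi_0+\sum_{j\ge1}\pi_j|\xi_j|^2}{\chi_{a+1}} .
\end{equation}
No point collapses to $z=0$, since the sums are tight. Nothing is lost at $z=\infty$ either. Such a loss would equal $\lim_yG(iy)$, which is zero by~\eqref{locallaw}. Here we use that $(G_N-m_N)\,dz$ does not depend on the M\"obius coordinate.

The right side of~\eqref{tail} is smaller than $x$ with probability $o(x^n)$ for every $n$, as $x\to0$. So the process has infinitely many points almost surely, and it determines the direction of its half-line. The right side also has infinite moments of high order. If the points stayed a fixed distance from $0$, then~\eqref{expmom} would make all moments finite. So the process determines $z_*$.

The range of finite moments in~\eqref{tail} now gives $a$. Dividing Mellin transforms gives the law of the numerator. Its Laplace transform is $e^{-x\pi_0}\prod_{j\ge1}(1+\gamma x\pi_j)^{-1/\gamma}$, which gives all $\pi_j$. By scaling, this argument does not need $\sum_{j\ge0}\pi_j=1$. Thus two hard measures with the same process are equal.

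\subsection{Asymptotics of One Ratio}

In the hard case we translate $Y$ so that $e_0=0$. Put $\widehat W=\widehat S'$. This is $W$ in the soft case and $W+(\gamma-1)/Y$ in the hard case. For $k=k_+=1$ and $z=iy$ large, the limit of~\eqref{rep} is
\begin{equation}\label{one}
 Z(z',z)=c\oint ds\,e^{\widehat S(s)-z's}\int dr\,\Delta(r)\prod_{a=1}^\gamma e^{(zr_a-\widehat S(r_a))/\gamma}\,\cA(r,s).
\end{equation}
The Grassmann integral is the one computed in~\cite[section~5]{WWKK}. In terms of divided differences it is
\[
 \cA=\widehat W[r,s]\quad(\beta=2),\qquad
 \cA=\widehat W[r_1,s]\,\widehat W[r_2,s]+\widehat W[r_1,r_2,s,s]\quad(\beta=1).
\]
We let the $s$-contour avoid the poles of $W$. In the hard case it is a circle. In the soft case it is vertical outside a bounded set, and $e^S$ has Gaussian decay on it (appendix~\ref{app:contours}). So~\eqref{one} extends analytically to all $z'$.

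Let $Y=m(iy)$ and $K=y\im Y$. Then $K\to\infty$ as $y\to\infty$. The point $Y$ cannot approach a pole with positive residue, because there $W^{-1}(iy)$ lies below the real axis. Hence $Y\to\infty$ in the soft case. In the hard case $Y\to0$, since $W$ is bounded at infinity. We write
\[
 \frac1{r-s}=\frac{\ell(r)\chi(s)}{1-t(r)\sigma(s)},\qquad
 (\ell,\chi,t,\sigma)=\begin{cases}(1/r,\ 1,\ 1/r,\ s)&\text{soft},\\ (-1,\ 1/s,\ r,\ 1/s)&\text{hard}.\end{cases}
\]
Put $\varepsilon=|t(Y)|\to0$ and $M=|y\,\ell(Y)|^\gamma$. We have $1/y=O(\varepsilon)$ in the soft case, by~\eqref{pick}. In the hard case $1/y=o(\varepsilon)$.

Let $D_Y=\max_a\cosh d(r_a,Y)$, and let $\Pi$ stand for a fixed power of $(2+|s|)D_Y$. We claim that
\begin{equation}\label{expand}
 \cA=\chi(s)^\gamma\big[\cA_0(r)+\cA_1(r)\sigma(s)+\cA_2(r)\widehat W(s)\big]+O(M\varepsilon^2\Pi).
\end{equation}
The coefficients are holomorphic, with $\cA_0=O(MD_Y^C)$ and $\cA_1,\cA_2=O(M\varepsilon D_Y^C)$. At $r_a=Y$ they satisfy
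\begin{equation}\label{values}
 \cA_0\sim(iy\,\ell(Y))^\gamma,\qquad\cA_1\sim\gamma\,t(Y)\cA_0,\qquad\cA_2\sim-\frac{\gamma}{iy}\cA_0 .
\end{equation}

To see this, note that $|\widehat W(r)|\le CyD_Y^C$, by~\eqref{factor} and~\eqref{pick}. Also $\widehat W(Y)\sim iy$. The functions $\ell$ and $t$ differ from their values at $Y$ by factors $O(D_Y)$. By Cauchy's formula, a divided difference in $r$ costs a factor $CD_Y^C/\im Y=CD_Y^Cy/K$.

Suppose first that $\varepsilon D_Y|\sigma(s)|$ is below a small constant. We expand each factor $(\widehat W(r_a)-\widehat W(s))/(r_a-s)$ geometrically. This gives~\eqref{expand} and~\eqref{values} for the product. For the additional term at $\beta=1$ we use
\[
 \widehat W[r_1,r_2,s,s]=\Big(\frac{\widehat W(r)}{(r-s)^2}\Big)[r_1,r_2]+\partial_s\frac{\widehat W(s)}{(s-r_1)(s-r_2)} .
\]
The first part changes $\cA_0$ and $\cA_1$ by terms smaller by a factor $1/K$. The second part is $O(M\Pi/y^2)$. In the remaining region $1/\varepsilon=O(\Pi)$. There $\cA$ and all terms of~\eqref{expand} are $O(M\Pi)$, so the claim holds trivially.

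We integrate~\eqref{expand} over $\Gamma_B$. By~\eqref{K} its large parameter is at least $K$. Lemma~\ref{lem:contours}(a) and Laplace's method therefore replace each $\cA_j$ by its value at $Y$. The error is $o(M)$ for $j=0$ and $o(M\varepsilon)$ for $j=1,2$, after division by the same integral with amplitude one. We define
\[
 P(z')=\oint ds\,e^{\widehat S(s)-z's}\chi(s)^\gamma .
\]
Let $P_\sigma$ and $P_W$ be the same integral with an extra factor $\sigma(s)$ or $\widehat W(s)$. Then
\[
 Z(z',iy)=c(y)\Big[P+\gamma\,t(Y)P_\sigma-\frac{\gamma}{iy}P_W+o(\varepsilon)\Big],\qquad c(y)\ne0,
\]
locally uniformly in $z'$.

In the soft case $P_\sigma=-P'$ and $P_W=z'P$. Here $P$ is the Fourier transform of $e^S$ along a vertical line, so $P\not\equiv0$. In the hard case $P_\sigma'=-P$. Here $P\not\equiv0$ because $e^S/s$ is singular at $0$. Away from the zeros of $P$ we arrive at
\begin{equation}\label{key}
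 \ln\frac{Z(z',iy)}{c(y)P(z')}=o(\varepsilon)+\gamma\times
 \begin{cases}-\dfrac{1}{m(iy)}\dfrac{P'(z')}{P(z')}-\dfrac{z'}{iy}&\text{soft},\\[3mm]
 m(iy)\dfrac{P_\sigma(z')}{P(z')}&\text{hard}.\end{cases}
\end{equation}

\subsection{Comparison of Two Limits}

Let $\PP_\beta(\nu_1)=\PP_\beta(\nu_2)$, with neither measure flat. The leading order of~\eqref{gauge2} gives
\begin{equation}\label{PP}
 P_2'/P_2=P_1'/P_1-c_2z'-c_1-R(z').
\end{equation}
The two right sides of~\eqref{key} must then agree up to a term independent of $z'$. The case of two hard measures was settled in section~\ref{sec:tail}.

Suppose that $\nu_1$ is hard and $\nu_2$ is soft. Then $c_2\neq0$ by~\eqref{gauge}, so $\varepsilon_2=O(1/y)=o(\varepsilon_1)$. By~\eqref{key}, $P_\sigma/P$ is constant for $\nu_1$. With $P_\sigma'=-P$, this makes $P$ a nonconstant exponential. But $P$ has exponential type zero, since its circle can be made arbitrarily small. So this case does not occur.

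Suppose that both are soft. Then $R=0$, and~\eqref{key} and~\eqref{PP} give
\[
 \Big(\frac1{m_2}-\frac1{m_1}\Big)\frac{P_1'(z')}{P_1(z')}-\frac{c_2z'}{m_2}={\rm const}(y)+o\Big(\frac1{|m_1|}+\frac1{|m_2|}\Big),\qquad m_j=m_j(iy).
\]
The functions $1$, $z'$ and $P_1'/P_1$ are linearly independent. Otherwise $P_1$ and $e^{S_1}$ would be Gaussians and $W_1$ would be affine, although $W_1$ takes the real value $z_0$ at a point of $\HH$. It follows that $m_1/m_2\to1$, and then that $c_2=0$.

After a translation of $Y$ we thus have $P_2\propto P_1$. If the two vertical lines coincide, Fourier inversion gives $e^{S_2}\propto e^{S_1}$. If they differ, the two-sided Laplace transform of $P_1$ is holomorphic between them. Its $L^2$ boundary values are multiples of the entire functions $e^{S_1}$ and $e^{S_2}$, which are again proportional. Hence $W_1=W_2$ and $\nu_1=\nu_2$.

Finally, let $\nu_1$ be flat. By Theorem~\ref{thm:direct} its process is translation invariant. If $\nu_2$ were not flat, the cases above would make $\nu_2$ equal to all its translates. It would be a multiple of Lebesgue measure, contrary to Lemma~\ref{lem:unique}. Two flat processes are dilations of one another. Their intensity is finite by~\eqref{expmom}. It is positive because the bulk of the uncorrelated ensemble is an example. So the intensity separates them. We have proved our second main result.

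\begin{theorem}\label{thm:inverse}
Let $\beta\in\{1,2\}$ and let $\nu_1,\nu_2$ be admissible. Then $\PP_\beta(\nu_1)$ and $\PP_\beta(\nu_2)$ have the same law if and only if $\nu_1=\nu_2$.
\end{theorem}

In particular, two sequences satisfying~\eqref{H} have the same local statistics for real matrices exactly when they do for complex matrices. Outside the flat case the statistics also determine the poles of $W$ up to a common shift. These are the rescaled population eigenvalues that remain visible on the local scale.

\section{Degenerate Covariance Matrices}\label{sec:deg}

Under~\eqref{H} the $l$-fold degenerate ensemble converges to $\PP_\beta(l\nu)$. By Theorem~\ref{thm:inverse}, this is an affine image of $\PP_\beta(\nu)$ exactly when $l\nu$ is the same image of $\nu$. That is true for the four homogeneous densities~\eqref{four}.

Conversely, let $l\nu$ be the image of $\nu$ under $z\mapsto\lambda z+z_1$, with $l\ge2$ and $\nu$ not flat. Applying the map twice if necessary, we may assume $\lambda>0$. Lemma~\ref{lem:unique} gives
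\begin{equation}\label{fixed}
 W(Y/l)=\lambda W(\lambda Y+c)+z_1
\end{equation}
for a real $c$. The left side has $l$ times the residues of $W$, while the right side has the same residues as $W$. Looking at the smallest positive residue, we see that there is none.

In the hard case $\pi_j=0$ for $j\ge1$, and also $a=0$. So $W=z_*-\pi_0/Y^2$, which gives a one-sided inverse square root. In the soft case the Nevanlinna function $h$ is entire, hence affine. So $W$ is a polynomial of degree two or three. Degree two gives a one-sided square root. In degree three we translate $Y$ so that $W=c_3Y^3+c_1Y+c_0$. Then~\eqref{fixed} gives $c=0$, $\lambda^4=l^{-3}$ and $c_1(\lambda^2-l^{-1})=0$. Hence $c_1=0$, and the density is a multiple of $|z-c_0|^{1/3}$.

To name the four processes we use two limits at fixed $p$. As $n_1\to\infty$, the numbers $n_1b_j$ become the eigenvalues of the Wishart matrix $BB^\dagger$, and~\eqref{saddle} becomes the Marchenko-Pastur equation. Next put $\Lambda=1+n_2^{-1/2}H_0$ and let $n_2\to\infty$. This gives the Gaussian ensemble with the source $H_0$, and Pastur's equation. By a diagonal argument, Theorems~\ref{thm:direct} and~\ref{thm:inverse} hold for these two families as well, with the same processes $\PP_\beta(\nu)$.

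Thus the densities~\eqref{four} yield, in this order, the bulk limit and the edge limit of the Gaussian ensemble, its limit at the exact cusp created by a source with two eigenvalues, and the hard edge limit of square Wishart matrices. This is our third main result.

\begin{theorem}\label{thm:deg}
Let $\beta\in\{1,2\}$ and assume~\eqref{H}. The following are equivalent.
\begin{enumerate}
\item For some $l\ge2$, the ensemble and its $l$-fold degenerate version have the same local limit up to an affine map.
\item This holds for every $l$.
\item Up to an affine map, $\nu$ has one of the densities $1$, $z_+^{1/2}$, $|z|^{1/3}$, $z_+^{-1/2}$.
\item Up to an affine map, the local limit is the sine process, the Airy process, the critical Pearcey process, or the Bessel process of square matrices, each with Dyson index $\beta$.
\end{enumerate}
\end{theorem}

The Levy tail illustrates both outcomes. In the setting of section~\ref{sec:tail}, and under~\eqref{H}, doubling the covariance matrix preserves the tail statistics exactly when $n_1=p$ and $\Lambda_1/\tr\Lambda\to0$. One population eigenvalue with a finite share of the trace is enough to change them. For Bessel statistics in the tails of invariant ensembles see~\cite{KM}.

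\section{Conclusions}\label{sec:concl}

We considered the real and the complex correlated Jacobi and Cauchy-Lorentz ensembles with no restriction on the covariance matrices. On every scale satisfying~\eqref{H}, the limiting saddle point density and the limiting point process carry the same information. A degeneracy multiplies the density by $l$, and four universality classes are left unchanged by this operation. For these four, the doubling proposed in~\cite{WKG,WWKK} is justified for all correlation functions. For every other admissible density it changes the limit.

Some questions remain. We did not treat limits of finite mass or with atoms, and we did not show that convergence of the eigenvalues forces convergence of the density. Our proof uses Gaussian data. It would also be interesting to have an inverse theorem for doubly correlated ensembles, where two supermatrices are coupled.

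\appendix

\section{Construction of the Contours}\label{app:contours}

We prove Lemma~\ref{lem:contours}. Write $u=u_w$, $d=d_w$ and $q_*=q(b)$. For $q\in\HH$, the function $\ln|q+b|$ is the logarithmic potential of the Cauchy law with centre $-\re b$ and width $\im b$. For real $b$ this law is a point mass. Hence on the whole plane
\begin{equation}\label{potential}
 u=\int\ln|q-x|\,\varrho(dx)-n_1\ln|q|+{\rm const},
\end{equation}
with a finite positive measure $\varrho$ on $\RR$. The function $\int q(q-x)^{-1}\varrho(dx)-n_1$ equals $q\LL_b'$ on $\HH$, and it vanishes at $q_*$ and $\bar q_*$. Taking two divided differences gives
\[
 \LL_b'(q)=\frac{(q-q_*)(q-\bar q_*)}{q^2}\int\frac{x^2\,\varrho(dx)}{|x-q_*|^2\,(q-x)} .
\]
By~\eqref{pick}, $|\LL_b'(q)|\im q\le g_we^{6d}$. After a real affine change of $Y$ we may assume $Y_w=i$. Near $i$ the Lagrangian is then a quadratic form of size $g_w$, up to $O(g_w|Y-i|^3)$.

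\emph{Fermions.} Write $q=Ee^{t+i\vartheta}$, and let $(t_0,\vartheta_0)$ be the saddle point. Put
\[
 \delta=\sin\vartheta_0,\qquad\tau=1+|\cos\vartheta-\cos\vartheta_0|/\delta^2 .
\]
Near $i$, the modulus of $d\ln q/dY$ is comparable to $\delta$. The gradient of a quadratic form is odd. So there is a disc, of fixed radius, of small displacements $\xi$ with two properties. On the segment $[i-\xi,i+\xi]$ we have $u\le-cg_w|Y-i|^2$. Near its ends $i\pm\xi$ we have $\pm\delta\,\partial_\vartheta u\le-cg_w$. All but a small fraction of these $\xi$ also satisfy $|t(i\pm\xi)|\ge c\delta$. We choose one of them. The same choice can serve two sequences with the same limit.

From $i+\xi$ we follow the circle $t={\rm const}$ to $\vartheta=\pi$. From $i-\xi$ we follow it to $\vartheta=0$. We then add the mirror image. By~\eqref{potential}, $u$ is a concave function of $\cos\vartheta$ on each circle. Hence $u\le-cg_w\tau$ on the arcs, and also when $t$ is changed by $c\delta$. In this region
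\[
 \cosh d=\frac{\cosh(t-t_0)-\cos\vartheta\cos\vartheta_0}{\delta|\sin\vartheta|}\le\frac{C\tau\delta}{|\sin\vartheta|},\qquad
 |\im Y|=\frac{|\sin\vartheta|}{\delta}\,\frac{\cosh t_0+\cos\vartheta_0}{\cosh t+\cos\vartheta}\le\frac{C\tau|\sin\vartheta|}{\delta}.
\]
The last step uses $|t|\ge c\delta$. Multiplying the two bounds gives $1+|Y|^2\le C\tau^2$.

The bound on $f$ is now clear where $|\sin\vartheta|\ge c\delta$. Near a crossing of the real axis, let $x$ be $\ln q$ measured from the crossing. On the circle $|x|=c\delta$ we have $|1-x^2/(c\delta)^2|=2|\im x|/(c\delta)$. We may assume that $K$ is an integer. The maximum principle for $(1-x^2/(c\delta)^2)^Kf$ then removes the singular factor. This proves (b).

For $w=0$ in the soft case, $\delta\to0$ and $\tau\to1+|(\im Y)^2-1|/2$. This gives the Gaussian decay used in~\eqref{one}.

\emph{Bosons.} We start with a segment of small fixed length in the direction of steepest ascent. From its ends we follow the flow $\dot q=1/\LL_b'(q)$, along which $u$ increases at rate one.

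This flow stays in $\HH$. For $b\in\HH$, the vector field on the real axis points upwards or vanishes. For real $b$ it is tangent to the axis. At its real poles $\LL_b''<0$, so they are entered only along the axis. An orbit with $u>0$ cannot meet the saddle point. It therefore exists for all times and tends to $\alpha$ or $\omega$. The Lagrangian is logarithmic there, so the approach is nontangential.

The two ends of the segment lie on different sides of $\Gamma_F(w)$, on which $u\le0$. So one orbit tends to $\alpha$ and the other to $\omega$. Near each end, $\LL_b$ has an inverse on a disc of radius $cg_w$ on which $u>0$. The flow extends this inverse to all translates of the disc to the right, with values in $\HH$. The Schwarz-Pick lemma bounds the hyperbolic speed by $C/g_w$. This proves (a).

\section{The Saddle Point Manifold in the Flat Case}\label{app:flat}

We prove (i) and (ii) of section~\ref{sec:direct} for $g\to\infty$. Let $k_+=k_-$, $w=i$ and $|w'_a|\le2$. We use the contours $\Gamma_B(0)$ and $\Gamma_F(0)$. Since $|1-iY/\mu|\ge1$ on $\HH$, we have $u_i+V(i)\ge u_0$. By Lemmas~\ref{lem:bound} and~\ref{lem:contours}, restricting all variables to the central segments changes~\eqref{rep} by $O(g^Ce^{-cg})$.

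Suppose that $k_++j$ of the fermionic eigenvalues lie near $i$, and $k_--j$ near $-i$. The integrand is invariant under conjugation by $\diag(T,U)$. So we can undo the diagonalization within each of the four clusters of eigenvalues. This gives a flat integral over
\[
 Y=\begin{pmatrix}P_+&\eta\\ \tilde\eta&P_-\end{pmatrix}.
\]
Here $P_\pm$ are supermatrices near $\pm i$, and the off-diagonal blocks have only Grassmann entries. The Vandermonde factors between clusters are polynomials in $P_\pm$. The bosonic estimate of Lemma~\ref{lem:bound} also holds for block diagonal $r$. So $\Omega$ is holomorphic near $P_\pm=\pm i$. It converges there uniformly as $\mu\to\infty$, to a limit that does not depend on the ensemble.

Let $\Pi$ be the Riesz projection of $Y$ for the cluster at $i$, and let $\Pi_0$ be its value at $\eta=0$. Conjugation by
\[
 \big[\Pi\Pi_0+(1-\Pi)(1-\Pi_0)\big]\big[1-(\Pi-\Pi_0)^2\big]^{-1/2}
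\]
preserves the symmetry class and brings $Y$ to the form $\diag(\tilde P_+,\tilde P_-)$. The map $P_\pm\mapsto\tilde P_\pm$ is a holomorphic nilpotent shift which does not depend on $S$. We take $\tilde P_\pm$ as integration variables. The boundary terms at the ends of the segments are again $O(g^Ce^{-cg})$. Now $\str\widehat S(Y)$ no longer depends on $\eta$, and integrating over $\eta$ leaves
\[
 \int d[\tilde P_+]\,d[\tilde P_-]\;e^{-[\str\widehat S(\tilde P_+)+\str\widehat S(\tilde P_-)]/\gamma}\;\tilde\Omega(\tilde P_+,\tilde P_-).
\]
The amplitude $\tilde\Omega$ is obtained from $\Omega$ by a fixed differential operator.

We substitute $\tilde P_\pm=\pm i+S''(\pm i)^{-1/2}Q_\pm$, in the even and the odd entries. The constant term of the exponent is a phase. By~\eqref{Sbound} the rest tends to $-(\str Q_+^2+\str Q_-^2)/(2\gamma)$, with polynomially bounded Grassmann coefficients. Lemma~\ref{lem:contours} provides a Gaussian majorant. The limiting Gaussian integral depends on the directions of the segments only through a sign.

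The Berezinian has modulus $g^{-n/2}$, where $n$ is the number of even variables minus the number of odd ones. For $\beta=2$ each block contributes $j^2$ to $n$. For $\beta=1$ the blocks contribute $2j^2\mp j$. So only $j=0$ survives. Up to a phase that is independent of $w'$, the function $Z_N$ converges uniformly in $|w'_a|\le2$. The limit is the same for all flat sequences. This proves (i) and (ii).

\end{document}
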